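# Random Gabor Multipliers and Sampling at the Rate of Innovation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove that a random Gabor multiplier followed by a uniform sampler determines infinitely long signals at any rate above their rate of innovation. The multiplier has Gaussian windows, a rectangular lattice of redundancy greater than two, and independent symbol entries distributed uniformly on discs. It is not adapted to the signal model. Consider any class of signals of polynomial growth that depend analytically, with mild bounds, on $r$ real parameters per unit time. Almost surely, complex samples taken at a rate $\rho>r$ separate all signals of the class exactly. Only the long-run average number of parameters is restricted, so no separation, bound on the local rate, or stationarity of the signals is needed. The threshold cannot be lowered in general when the time step of the lattice and the sampling period are commensurable. We also treat sums of Dirac trains and multiband signals with unknown compact spectra. The results concern uniqueness, not stability or algorithms.**

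## I. Introduction

Vetterli, Marziliano, and Blu [1] proposed that the sampling rate needed for a signal is governed by its *rate of innovation*, the long-run average number of free parameters per unit time. This principle has been verified for several families of periodic or finite-length signals [1]. For infinite streams of pulses, the standard results bound the number of pulses in every interval of a fixed length, or require quiet gaps between bursts [2]–[4]. These assumptions reduce the problem to finite-dimensional pieces.

General nonlinear models are well understood in finite dimensions [5]–[8]. For stationary random sources there are block codes with vanishing error probability or distortion [9]–[11], and for shift-invariant classes there are linear block codes whose rate is controlled by the largest dimension of a block [12]. Sharp theorems on the whole line are also known for particular linear spaces, such as those spanned by shifts of a Gaussian [13]. To our knowledge, the principle has not been proved for general nonlinear classes of infinitely long signals under a condition on the average rate alone.

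Tauböck, Rajbamshi, Balazs, and Abreu [14] suggested random Gabor multipliers as a time-varying alternative to the random filters of [15]. Their main theorem states that almost every multiplier from $\mathbb C^N$ to $\mathbb C^M$ with full spark Gabor systems and symbol length $Q\ge N+M-1$ is full spark. Hence $M\ge 2S$ measurements determine all $S$-sparse vectors.

We show that on the real line these operators establish the principle of [1] for analytically parametrized classes. Both the time variation and the infinite memory of the multiplier are essential: periodic samplers and samplers with finite memory fail even for classes of rate zero (Section V).

### A. Notation

A *signal* is a complex Radon measure $x$ on $\mathbb R$ with $|x|([-R,R])\le C(1+R)^C$ for some $C$ and all $R>0$. Functions are regarded as densities. The *spectrum* of a signal is the support of its distributional Fourier transform. For a finite measure $v$, we write $\|v\|$ for its total variation and $\hat v(\omega)=\int e^{-2\pi i\omega s}\,dv(s)$. The open unit disc is $\mathbb D$.

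The sampling rate is $\rho>0$, and the sampling instants are $t_j\triangleq j/\rho$. The *lower density* of $J\subseteq\mathbb Z$ is measured per unit time:
$$\underline d(J)\triangleq\liminf_{n\to\infty}\frac1n\,\mathrm{card}\{j\in J:0\le t_j\le n\}.$$
Thus $\underline d(\mathbb Z)=\rho$. A family of points has *mean density at most $S$* if intervals $I\ni0$ contain at most $S|I|+o(|I|)$ of them as $|I|\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $n$.

### B. Rate of Innovation

Counting parameters is meaningful only under a regularity assumption. We use analyticity.

**Definition 1.** *A* model *of size $B$ with $D$ parameters is a continuous function $\Phi:(2\mathbb D)^D\times\mathbb R\to\mathbb C$, holomorphic in its first argument, such that*
$$|\Phi(\theta,\omega)|\le\exp\big(B(1+|\omega|)\big).$$
*It* describes *a signal $x$ on an interval $I$ if $x$ agrees on $I$ with a measure $v$ such that $\|v\|\le B$ and $\hat v=\Phi(\theta,\cdot)$ for some $\theta\in[-1,1]^D$.*

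*The* rate of innovation *$r(X)$ of a class $X$ of signals is the infimum of all $r$ for which there is a $K>1$ with the following property. To each interval $I=[-a,b]$, with $a,b\in\mathbb N$ and length $\ell=a+b$, one can assign at most $K^{\ell^2}$ models of size $K^\ell$, each with at most $r\ell$ parameters, so that every $x\in X$ is described on $I$ by one of them whenever $\ell\ge\ell_0(x)$.*

The rate counts real parameters. Discrete choices, such as supports on a grid, are absorbed by the number of models. A single signal has rate zero, and combining models gives
$$r(X\pm X')\le r(X)+r(X').\tag{1}$$

In the following examples the delays or knots have mean density at most $S$.

1. Pulse trains $\sum_k a_k\varphi(\cdot-\tau_k)$, with a fixed compactly supported measure $\varphi$ and complex amplitudes of polynomial growth in $|\tau_k|$, have $r\le3S$. Take for $v$ the sum of the pulses that meet $I$, so that $\hat v(\omega)=\hat\varphi(\omega)\sum_k a_ke^{-2\pi i\omega\tau_k}$, and rescale amplitudes by $e^\ell$ and delays by $2\ell$. If the delays lie on a fixed lattice, then $r\le2S$.
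2. Giving each pulse its own width, carrier frequency, or chirp rate, in a bounded range, adds at most $S$ per real parameter.
3. Piecewise polynomial signals of degree at most $m$ with free knots have $r\le(2m+3)S$. To see this, rescale each piece to $[0,1]$.

Nonlinear modulations are also covered. For example, the signals $e^{if}$, with $f$ a real spline of fixed degree on $N^{-1}\mathbb Z$ and $|f|\le1$, have $r\le N$.

## II. Gabor Systems and Gabor Multipliers

### A. Gabor Systems

Let $g(s)=e^{-\pi s^2}$. For $\lambda=(u,\omega)\in\mathbb R^2$ and a signal $z$, put
$$g_\lambda(s)\triangleq e^{2\pi i\omega s}g(s-u),\qquad Vz(\lambda)\triangleq\int\overline{g_\lambda}\,dz .$$
We identify $\lambda$ with the complex number $\zeta=u-i\omega$. Then
$$Vz(\lambda)=e^{-\pi u^2}F_z(\zeta),\qquad F_z(\zeta)\triangleq\int e^{-\pi s^2+2\pi s\zeta}\,dz(s).\tag{2}$$
The function $F_z$ is entire and bounded on vertical strips. It vanishes identically only if $z=0$. Moreover, $|Vz(\lambda)|\le C(1+|u|)^C$.

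Throughout the paper,
$$\Lambda\triangleq\alpha\mathbb Z\times\beta\mathbb Z,\qquad \alpha,\beta>0,\qquad \alpha\beta<1/2 .$$
We need a weighted form of the sampling inequality of Lyubarskii [16] and Seip and Wallstén [17], obtained by their interpolation method.

**Lemma 1.** *Let $H$ be entire, with $|H(\zeta)|e^{-2\pi u^2}$ bounded. Then, with $C=C(\alpha,\beta)$,*
$$\sup_{\zeta\in\mathbb C}|H(\zeta)|e^{-2\pi u^2-|\omega|}\le C\sup_{\zeta\in\Lambda}|H(\zeta)|e^{-2\pi u^2-|\omega|}.$$

*Proof.* Set $h(\zeta)=H(\zeta)e^{-\pi\zeta^2}$, so that $|h(\zeta)|e^{-\pi|\zeta|^2}=|H(\zeta)|e^{-2\pi u^2}$. Let $\gamma=\pi/(2\alpha\beta)-\pi>0$. The modified Weierstrass function $\sigma$ of $\Lambda$ is entire, has simple zeros exactly on $\Lambda$, and makes $|\sigma(\zeta)|e^{-(\pi+\gamma)|\zeta|^2}$ periodic with respect to $\Lambda$; see [18].

For $\zeta_0\notin\Lambda$, integrate
$$\frac{h(\zeta)e^{2\gamma\bar\zeta_0\zeta}}{\sigma(\zeta)(\zeta-\zeta_0)}$$
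over large rectangles running midway between lattice lines. The integrals tend to zero. By periodicity, $|\sigma'(\lambda)|=ce^{(\pi+\gamma)|\lambda|^2}$ and $|\sigma(\zeta_0)|\le C|\zeta_0-\lambda|e^{(\pi+\gamma)|\zeta_0|^2}$ for $\lambda\in\Lambda$. The residue theorem therefore gives
$$|h(\zeta_0)|e^{-\pi|\zeta_0|^2}\le C\sum_{\lambda\in\Lambda}|h(\lambda)|e^{-\pi|\lambda|^2}e^{-\gamma|\zeta_0-\lambda|^2}.$$
The weight $e^{-|\omega|}$ changes by at most a factor $e^{|\zeta_0-\lambda|}$ between $\zeta_0$ and $\lambda$. Summing over $\lambda$ proves the claim. ∎

### B. Gabor Multipliers

Let $\xi_\lambda$, $\lambda\in\Lambda$, be independent and uniformly distributed on $\mathbb D$. The random Gabor multiplier with symbol $e^{-|\omega|}\xi_\lambda$ is
$$\mathbf Gx\triangleq\sum_{\lambda\in\Lambda}e^{-|\omega|}\xi_\lambda\,Vx(\lambda)\,g_\lambda .$$
The factor $e^{-|\omega|}$ makes the series converge locally uniformly for every signal. Our measurements are
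$$\mathbf Gx(t_j)=\sum_{\lambda\in\Lambda}B_x(j,\lambda)\xi_\lambda,\qquad B_x(j,\lambda)\triangleq e^{-|\omega|}Vx(\lambda)g_\lambda(t_j).$$
Their natural scale is the *local amplitude*
$$\|z\|_t\triangleq\sup_{(u,\omega)\in\mathbb R^2}e^{-|\omega|}\,|Vz(u,\omega)|\,g(t-u).$$
For each $t$ this is a norm, the supremum is attained, and $|B_z(j,\lambda)|\le\|z\|_{t_j}$.

*Remark 1.* The condition $\alpha\beta<1/2$ plays the role of $Q\ge N+M-1$ in [14]. For full spark systems in $\mathbb C^N$ and $\mathbb C^M$, nonzero coefficient sequences have at most $N-1$ and $M-1$ zeros, respectively, so their product cannot vanish. Similarly, Lemma 1 will be applied to a product of two transforms.

## III. Main Results

**Theorem 1.** *Let $\alpha\beta<1/2$, and let $X,X'$ be classes of signals with finite rates of innovation. With probability one, the following holds for all $x\in X$, all $x'\in X'$, and all $J\subseteq\mathbb Z$ with*
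$$\underline d(J)>\tfrac12\big(r(X)+r(X')\big):$$
*if $\mathbf Gx(t_j)=\mathbf Gx'(t_j)$ for every $j\in J$, then $x=x'$.*

*In particular, if $\rho>r(X)$, then almost surely the map $x\mapsto(\mathbf Gx(t_j))_{j\ge0}$ is injective on $X$.*

For Dirac trains on a lattice this gives the condition $\rho>2S$, the counterpart of $M\ge2S$. Taking $X'=\{x\}$ shows that each fixed $x\in X$ is almost surely determined within $X$ when $2\rho>r(X)$, which amounts to one real measurement per real parameter.

The set $J$ may depend on the signals and on the symbol. Hence uniqueness on $X$ survives any erasures of upper density less than $\rho-r(X)$. One realization of the symbol serves any given countable collection of classes.

Bandlimited signals do not have finitely many parameters on an interval. The same multiplier nevertheless handles them, even when they are superposed with Dirac trains.

**Theorem 2.** *Let $\alpha\beta<1/2$. With probability one, the following holds for all $S,W\ge0$. Let each of the signals $x,x'$ be the sum of a Dirac train of mean density at most $S$ and a signal with compact spectrum of Lebesgue measure at most $W$. If their samples agree on a set of lower density greater than $3S+2W$, then $x=x'$.*

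Neither the delays nor the spectra need be known. For $S=0$ this is twice the Landau rate, which is attainable by other samplers [19], [20].

**Theorem 3.** *Suppose $\alpha\rho$ is rational. For every $r>\rho$ there is a class $X$ of Dirac trains on a lattice, with $r(X)\le r$, such that almost surely two distinct members of $X$ have the same samples for all $j\in\mathbb Z$.*

Theorems 1 and 2 rest on the following estimate. It bounds the joint density of the samples as if they were independent, uniformly in the signal.

**Proposition 1.** *Let $\alpha\beta<1/2$. There is a constant $C=C(\alpha,\beta,\rho)$ such that, for every signal $z\ne0$ and every finite $J\subset\mathbb Z$, the vector $(\mathbf Gz(t_j))_{j\in J}$ has a density on $\mathbb C^J$ bounded by*
$$\prod_{j\in J}\frac{C}{\|z\|_{t_j}^2}.$$

Combining a small-ball estimate with a covering is the usual route to injectivity in finite dimensions [7], [8], and such an estimate is announced in [14]. On the line there are two further difficulties. Every sample depends on infinitely many parameters, and the difference of two signals may decay arbitrarily fast. We therefore measure all errors relative to the local amplitude.

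## IV. Proofs

### A. Proof of Proposition 1

We first show that each row of $B_z$ stays away from the span of the earlier rows. The use of Jensen's inequality is borrowed from Szegő's theory of prediction.

**Lemma 2.** *Let $(b_k)$ be finitely supported, with $b_j=1$ and $b_k=0$ for $k>j$. Then, for every signal $z\ne0$ and with $c=c(\alpha,\beta,\rho)$,*
$$\sup_{\lambda\in\Lambda}\Big|\sum_kb_kB_z(k,\lambda)\Big|\ge c\,\|z\|_{t_j}.$$

*Proof.* Put $P(\zeta)=\sum_k\bar b_ke^{-\pi t_k^2+2\pi t_k\zeta}$. By (2),
$$\Big|\sum_kb_kB_z(k,\lambda)\Big|=|F_z(\zeta)P(\zeta)|\,e^{-2\pi u^2-|\omega|}.\tag{3}$$
Lemma 1 applies to $H=F_zP$. It therefore suffices to find one point $\zeta\in\mathbb C$ at which the right side of (3) is at least $c\|z\|_{t_j}$.

Let the supremum defining $\|z\|_{t_j}$ be attained at $\zeta_0=u_0-i\omega_0$, so that
$$\|z\|_{t_j}=|F_z(\zeta_0)|\,e^{-2\pi u_0^2-|\omega_0|}\,e^{-\pi t_j^2+2\pi t_ju_0}.\tag{4}$$
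Define
$$f(\tau)=\frac{F_z(\zeta_0+\tau)}{F_z(\zeta_0)}\,e^{(2\pi t_j-4\pi u_0)\tau}.$$
Then $f(0)=1$, and maximality gives $|f(\tau)|\le e^{2\pi|\tau|^2+|\tau|}$. Thus $|f|\le A$ on $|\tau|\le\rho+2$, with $A=A(\rho)\ge1$. Cauchy's estimate yields $|f(\tau_1)|\ge1/2$ at $\tau_1=1/(2A)$.

In the half-disc $\{|\tau|<\rho+1,\ \mathrm{Re}\,\tau>0\}$, harmonic measure at $\tau_1$ has density bounded below on the segment $i[0,\rho]$. Since $\log|f/A|$ is subharmonic and nonpositive, it follows that
$$\frac1\rho\int_0^\rho\log|f(i\nu)|\,d\nu\ge-C(\rho).\tag{5}$$

Next, $P(\zeta_0+i\nu)$ is a Laurent polynomial in $e^{2\pi i\nu/\rho}$. Its leading coefficient has modulus $e^{-\pi t_j^2+2\pi t_ju_0}$, so Jensen's formula gives
$$\frac1\rho\int_0^\rho\log|P(\zeta_0+i\nu)|\,d\nu\ge-\pi t_j^2+2\pi t_ju_0.\tag{6}$$
On this segment $|F_z(\zeta_0+i\nu)|=|F_z(\zeta_0)||f(i\nu)|$, and the weight $e^{-|\omega|}$ changes by at most a factor $e^\rho$. Adding (5) and (6) and comparing with (4) gives the required point. ∎

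Now write $J=\{j_1<\dots<j_m\}$. We choose columns $\lambda_1,\dots,\lambda_m$ inductively. Let $\Delta_p$ be the minor of $B_z$ formed by rows $j_1,\dots,j_p$ and columns $\lambda_1,\dots,\lambda_p$, with $\Delta_0=1$.

If $\Delta_{p-1}\ne0$, subtract from row $j_p$ the combination of rows $j_1,\dots,j_{p-1}$ that clears its entries in columns $\lambda_1,\dots,\lambda_{p-1}$. By Lemma 2, the resulting row has an entry of modulus at least $(c/2)\|z\|_{t_{j_p}}$. Choose its column as $\lambda_p$. Then
$$|\Delta_m|\ge\prod_{j\in J}(c/2)\|z\|_{t_j}.$$
Conditionally on all other symbol entries, the samples are an affine image of the uniform distribution on $\mathbb D^m$, with real Jacobian $|\Delta_m|^2$. Their density is therefore at most $\pi^{-m}|\Delta_m|^{-2}$. ∎

### B. A Covering Argument

Let
$$\Lambda_n\triangleq\{(u,\omega)\in\Lambda:|u|\le n^2,\ |\omega|\le n^3\}.$$
Fix $0<d<2d'$ and sequences $K_n\ge1$ and $\varepsilon_n\in[e^{-n^2},1)$ such that
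$$\log(nK_n)=o\big(\log(1/\varepsilon_n)\big).\tag{7}$$
For each $n$, let $\mathcal P_n$ be a deterministic family of at most $K_n^n$ polynomial maps into $\mathbb C^{\Lambda_n}$, each of degree at most $K_n$ in at most $dn$ real variables.

We say that $z$ is *captured at stage $n$* on a set $J\subseteq\{j:0\le t_j\le n\}$ if there are $p\in\mathcal P_n$ and a real vector $\theta$ such that
$$e^{-|\omega|}\,|Vz(\lambda)-p_\lambda(\theta)|\,g(t_j-u)\le\varepsilon_n\|z\|_{t_j}\qquad(j\in J,\ \lambda\in\Lambda_n).\tag{8}$$

**Proposition 2.** *With probability one, for every signal $z\ne0$ there are only finitely many $n$ such that $z$ is captured at stage $n$ on a set $J$ with $\mathrm{card}(J)\ge d'n$ and $\mathbf Gz(t_j)=0$ for all $j\in J$.*

*Proof.* Call $z$ *$n$-regular* if, whenever $0\le t_j\le n$,
$$e^{-4n^2}\le\|z\|_{t_j}\le e^n,\qquad\sum_{\lambda\notin\Lambda_n}|B_z(j,\lambda)|\le e^{-5n^2}.\tag{9}$$
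Every $z\ne0$ is $n$-regular for all large $n$. The lower bound comes from any one point where $Vz\ne0$, and the other bounds come from polynomial growth. Constants in the rest of this proof do not depend on $z$. Write $\varepsilon=\varepsilon_n$.

Let $z$ be $n$-regular and captured on $J$, with $\mathrm{card}(J)\ge d'n$. Put $s_j=\lceil\log\|z\|_{t_j}\rceil$. By (8), the numbers
$$q_{j,\lambda}(\theta)=e^{-s_j}e^{-|\omega|}p_\lambda(\theta)g_\lambda(t_j)$$
are within $\varepsilon$ of $e^{-s_j}B_z(j,\lambda)$, so they have modulus at most $2$. Give $z$ a *label* consisting of $J$, $(s_j)_{j\in J}$, $p$, and the signs at $\theta$ of all the polynomials
$$\mathrm{Re}\,q_{j,\lambda}-k\varepsilon,\qquad\mathrm{Im}\,q_{j,\lambda}-k\varepsilon,\qquad k\in\mathbb Z,\ |k|\le2/\varepsilon+1 .$$

By Warren's theorem [21], in the form of [22], $m$ real polynomials of degree at most $K$ in $D$ variables realize at most $(CKm)^D$ patterns of signs in $\{-,0,+\}$. Here $m\le n^C/\varepsilon$. Counting the other parts of the label with the help of (9), we find at most
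$$(nK_n)^{Cn}\varepsilon^{-dn}$$
labels. For every label that occurs, fix one signal $z_*$ carrying it. This choice does not involve the symbol.

If $z$ and $z_*$ have the same label, then
$$|B_z(j,\lambda)-B_{z_*}(j,\lambda)|\le4\varepsilon e^{s_j}\qquad(j\in J,\ \lambda\in\Lambda_n).$$
Both tails in (9) are at most $\varepsilon e^{s_j}$. Since $|\xi_\lambda|\le1$, the vanishing of $\mathbf Gz(t_j)$ on $J$ implies
$$|\mathbf Gz_*(t_j)|\le n^C\varepsilon\|z_*\|_{t_j}\qquad(j\in J).$$
By Proposition 1, for large $n$ this event has probability at most $(n^C\varepsilon)^{2d'n}$. The union over all labels has probability at most
$$(nK_n)^{Cn}\varepsilon^{(2d'-d)n},$$
which is summable by (7). The Borel–Cantelli lemma completes the proof. ∎

### C. Localization

We next show that, along a sequence of scales $n$, the part of a signal well outside $[0,n]$ is negligible relative to the local amplitude on most of $[0,n]$. This holds however irregularly the signal decays.

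Fix $0<\eta<1/10$ and put
$$\chi_{n,y}(s)\triangleq\sqrt n\,e^{-\pi n(s-y)^2},\qquad\chi_n\triangleq\int_{-2\eta n}^{(1+2\eta)n}\chi_{n,y}\,dy .$$

**Lemma 3.** *For every signal $z\ne0$ there are infinitely many $n\in\mathbb N$ such that*
$$\|z-\chi_nz\|_t\le e^{-2\eta^2n^2}\|z\|_t\qquad\text{for all }t\in[\eta n,(1-\eta)n].$$

*Proof.* Let $E_z(t)=\log\|z\|_t+\pi t^2/2$. Substituting $u=t/2+a$ gives
$$e^{E_z(t)}=\sup_{a,\omega\in\mathbb R}e^{-|\omega|-2\pi a^2}\,|F_z(t/2+a-i\omega)|.\tag{10}$$

*Step 1: approximate convexity.* For fixed $a,\omega$, the function $F_z(\zeta+a-i\omega)e^{4\eta\zeta^2}$ is bounded on vertical strips. By the three-lines theorem, the logarithm of its supremum on $\mathrm{Re}\,\zeta=t/2$ is convex in $t$. Add $-|\omega|-2\pi a^2$ and take the supremum over $a,\omega$. The result is a convex function $\tilde E$ with
$$0\le\tilde E(t)-E_z(t)-\eta t^2\le\sup_\nu\big(|\nu|-4\eta\nu^2\big)<\infty .$$

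*Step 2: choice of scales.* Polynomial growth gives $\tilde E(t)\le(\pi/2+\eta)t^2+O(\log t)$ as $t\to\infty$. Hence its nondecreasing right derivative satisfies $\tilde E'(n)\le(\pi+3\eta)n$ for infinitely many integers $n$. Also $\tilde E'\ge-C$ on $[0,\infty)$. For all large $n$ in this sequence and all $0\le t\le t'\le n$, we obtain
$$-\pi\eta n(t'-t)-C\le E_z(t')-E_z(t)\le\pi(1+\eta)n(t'-t)+C.\tag{11}$$

*Step 3: the distant pieces.* For real $h$, Fourier inversion and a shift of contour give
$$\chi_{n,y}(s)=\int_{\mathbb R}e^{\pi\tau^2/n+2\pi(s-y)\tau}\,d\nu,\qquad\tau=h/2+i\nu .$$
Consequently,
$$F_{\chi_{n,y}z}(\zeta)=\int_{\mathbb R}e^{\pi\tau^2/n-2\pi y\tau}F_z(\zeta+\tau)\,d\nu .$$
Insert this in (10) and use $\int e^{-\pi\nu^2/n+|\nu|}d\nu\le2\sqrt n\,e^{n/(4\pi)}$. For $|h|\le n$, the result is
$$\|\chi_{n,y}z\|_t\le\exp\big(2n-\pi yh+E_z(t+h)-E_z(t)\big)\,\|z\|_t.\tag{12}$$

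Take $h=\eta n$ for $y>(1+2\eta)n$, and $h=-\eta n$ for $y<-2\eta n$. In both cases $t$ and $t+h$ lie in $[0,n]$. Integrating (12) over these $y$ and applying (11) gives
$$\|z-\chi_nz\|_t\le Ce^{2n-\pi\eta^2n^2}\|z\|_t ,$$
which proves the lemma. ∎

### D. Proof of Theorem 1

Put $Z=X-X'$. Fix rationals $r>r(Z)$ and $\delta>r/2$. By (1) and countability, it suffices to show that almost surely no nonzero $z\in Z$ has vanishing samples on a set of lower density greater than $\delta$. Choose $\eta\in(0,1/10)$ so small that
$$d\triangleq r(1+7\eta)<2d',\qquad d'\triangleq\delta-3\eta\rho .$$

Let $I_n=[-\lceil3\eta n\rceil,\lceil(1+3\eta)n\rceil]$. For large $n$, Definition 1 assigns to $I_n$ at most $e^{Cn^2}$ models, of size at most $e^{Cn}$ and with at most $dn$ parameters. For each such model $\Phi$ and each $\lambda\in\Lambda_n$, define
$$H_\lambda(\theta)=\int\Phi(\theta,\nu)\,\overline{\widehat{\chi_ng_\lambda}(\nu)}\,d\nu .$$
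Each $\chi_{n,y}g_\lambda$ is a modulated Gaussian, so
$$|\widehat{\chi_ng_\lambda}(\nu)|\le2n\,e^{-\pi(\nu-\omega)^2/(n+1)}.$$
Thus $H_\lambda$ is holomorphic on the polydisc of radius $2$ and bounded there by $\exp(e^{Cn})$.

For $\theta\in[-1,1]^D$, apply Cauchy's estimates to $\tau\mapsto H_\lambda(\tau\theta)$. They show that the Taylor polynomial of total degree $m$ has error at most $2^{-m}\sup|H_\lambda|$. Hence there is a polynomial $p_\lambda$ of degree at most $e^{Cn}$ within $e^{-n^3}$ of $H_\lambda$ on $[-1,1]^D$.

Let $\mathcal P_n$ consist of the maps $(p_\lambda)_{\lambda\in\Lambda_n}$ so obtained. The hypotheses of Proposition 2 hold with
$$K_n=e^{Cn},\qquad\varepsilon_n=e^{-\eta^2n^2}.$$

Now let $z\in Z$ be nonzero, and let $n$ be a large integer supplied by Lemma 3. On $I_n$, the signal $z$ agrees with a measure $v$ such that $\|v\|\le e^{Cn}$ and $\hat v=\Phi(\theta,\cdot)$ for one of our models. By Parseval's identity, $V(\chi_nv)(\lambda)=H_\lambda(\theta)$.

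At distance $a$ from $[-2\eta n,(1+2\eta)n]$ we have $\chi_n\le e^{-\pi na^2}$. Since $z-v$ vanishes on $I_n$, it follows that
$$\|\chi_n(z-v)\|\le e^{-\eta^2n^3}$$
for large $n$. Therefore, for $t_j\in[\eta n,(1-\eta)n]$, the left side of (8) is at most
$$e^{-2\eta^2n^2}\|z\|_{t_j}+e^{-\eta^2n^3}+e^{-n^3}\le\varepsilon_n\|z\|_{t_j},$$
where we used the lower bound in (9).

If the samples of $z$ vanish on a set of lower density greater than $\delta$, then at least $d'n$ of these zeros lie in $[\eta n,(1-\eta)n]$. So $z$ is captured on a set of at least $d'n$ zeros for infinitely many $n$. By Proposition 2, almost surely no such $z$ exists. ∎

### E. Proof of Theorem 2

Write $z=x-x'=z_1+z_2$. Here $z_1$ has compact spectrum $\Sigma$ with $|\Sigma|\le2W$, and $z_2$ is a Dirac train of mean density at most $2S$. If $z_1=0$, apply Theorem 1 to the countably many classes of Dirac trains with rational density bounds. We may therefore assume $z_1\ne0$. Then $z_1$ is a smooth function of polynomial growth, and $z\ne0$.

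Choose a rational $d'>3S+2W$ smaller than the lower density of the vanishing samples. Then choose rationals $S'>2S$ and $\eta\in(0,1/10)$, and a finite union $U$ of intervals with rational endpoints, such that $U$ contains the $\eta$-neighborhood of $\Sigma$ and
$$d\triangleq(3S'+2|U|)(1+7\eta)<2d'.$$
There are only countably many such choices. The families $\mathcal P_n$ below depend on nothing else.

*Step 1: approximation.* Let $\psi_n$ be the convolution of the indicator of $[-2\eta n,(1+2\eta)n]$ with $n^{-1/2}e^{-\pi s^2/n}$. Put $L=(1+6\eta)n$ and $I=[-\eta n,(1+\eta)n]$. The $L$-periodization of $\psi_nz_1$ is bounded by $n^C$. On $I$ it differs from $z_1$ by at most $n^Ce^{-\pi\eta^2n}$.

Its Fourier coefficients are $L^{-1}(\hat z_1*\hat\psi_n)(k/L)$. Each fixed derivative of $\hat\psi_n(\nu)$ is bounded by $n^Ce^{-3n\nu^2}$. The distribution $\hat z_1$ is controlled by finitely many derivatives on the $\eta/4$-neighborhood of $\Sigma$. Hence the coefficients with $k/L\notin U$ have total modulus at most $n^Ce^{-3n(3\eta/4)^2}$. Discarding them leaves a trigonometric polynomial $v_1$, with frequencies in $U\cap L^{-1}\mathbb Z$, such that for large $n$
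$$|v_1|\le n^C\ \text{ on }\mathbb R,\qquad|z_1-v_1|\le e^{-\eta^2n}\ \text{ on }I .$$

Let $v_2$ be the restriction of $z_2$ to $I$. It has at most $S'(1+2\eta)n$ atoms. For $v=v_1+v_2$ and $t\in[0,n]$,
$$|V(z-v)(\lambda)|\,g(t-u)\le\int e^{-\pi(s-t)^2/2}\,d|z-v|(s)\le2e^{-\eta^2n}.$$

For $\lambda\in\Lambda_n$, the entire function $e^{-2\pi i\omega\tau-\pi(\tau-u)^2}$ is bounded by $e^{Cn^4}$ on $|\tau|\le4n$. Replace it by its Taylor polynomial of degree $n^5$ at each atom of $v_2$. This expresses $(Vv(\lambda))_{\lambda\in\Lambda_n}$, up to an error $e^{-n^2}$, by one polynomial map in the coefficients of $v_1$ and the amplitudes and delays of $v_2$. The map has at most $dn$ real variables and degree at most $K_n=n^6$. With this map as $\mathcal P_n$, the left side of (8) is at most $3e^{-\eta^2n}$.

*Step 2: a lower bound on the amplitude.* We claim that
$$\|z\|_{t_j}\ge e^{-\eta^2n/3}\quad\text{for all but }o(n)\text{ of the }t_j\in[0,n].\tag{13}$$

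The function $f=z_1*g=Vz_1(\cdot,0)$ is nonzero, entire of exponential type, and polynomially bounded on $\mathbb R$. For such functions, $\int|\log|f(u)||\,(1+u^2)^{-1}du<\infty$ [23]. Hence $\int_0^{2n}|\log|f||=o(n^2)$, and $|f(u)|\ge e^{-\eta^2n/4}$ on $[0,2n]$ outside a set of measure $o(n)$.

Put $a=n^{2/3}$, and let $N(u)$ count the atoms of $z_2$ within distance $a$ of $u$. Since $\int_0^{2n}N=O(na)$, we have $N(u)\le n^{3/4}$ outside another set of measure $o(n)$. For all but $o(n)$ of the indices in question, $[t_j,t_{j+1}]$ contains a point $u$ outside both exceptional sets. Fix such a point.

The function $Vz_2(u,\cdot)$ is uniformly within $e^{-2n}$ of an exponential sum $Q$ with $N(u)$ real frequencies. Turán's lemma [24] states that such a sum satisfies
$$\max_{[0,2a]}|Q|\le C^{N(u)}\max_{[a,2a]}|Q|.$$
For $\omega\in[a,2a]$, compactness of $\Sigma$ gives $|Vz_1(u,\omega)|\le e^{-2n}$, so $|Q(\omega)|\le|Vz(u,\omega)|+2e^{-2n}$. Also $|Vz(u,\omega)|\le Ce^{|\omega|}\|z\|_{t_j}$ for all $\omega$. Therefore
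$$e^{-\eta^2n/4}\le|f(u)|\le|Vz(u,0)|+|Q(0)|+e^{-2n}\le e^{o(n)}\big(\|z\|_{t_j}+e^{-2n}\big),$$
which proves (13).

Together, the two steps show that for all large $n$, the signal $z$ is captured with $\varepsilon_n=e^{-\eta^2n/2}$ on a set of at least $d'n$ vanishing samples. By Proposition 2, almost surely no such $z$ exists. ∎

### F. Proof of Theorem 3

We use a trace comparison in the manner of Ramanathan and Steger [25]. Choose $T$ such that $T/\alpha$ and $M=\rho T$ are integers, and so large that there is an even integer $N$ with $M<N\le rT$.

Identify $a\in\ell^2(\mathbb Z)$ with the signal $\sum_ka_k\delta_{kT/N}$. Its $j$th sample is $\langle a,\phi_j\rangle$ for a random vector $\phi_j\in\ell^2(\mathbb Z)$. The joint law of the entries $\phi_j(k)$ is invariant under $(j,k)\mapsto(j+M,k+N)$.

Let $\Pi_{n,K}$ be the orthogonal projection onto the span of the $\phi_j$ with $-MK\le j<M(n+K)$, and let $(e_k)$ be the standard basis. Invariance gives
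$$n\,\mathbb E\sum_{k=0}^{N-1}\|\Pi_{1,K}e_k\|_2^2\le\mathbb E\sum_{k=0}^{nN-1}\|\Pi_{n,K}e_k\|_2^2\le M(n+2K).$$
Let $n\to\infty$ and then $K\to\infty$. The projection $\Pi$ onto the closed span of all the $\phi_j$ satisfies
$$\mathbb E\sum_{k=0}^{N-1}\|\Pi e_k\|_2^2\le M<N .$$
Thus $\Pi\ne\mathrm I$ with positive probability. This event is invariant under shifting the i.i.d. symbol by $T$, so it has probability one.

Let $X$ consist of the square-summable trains supported either on even $k$ or on odd $k$. Then $r(X)\le N/T\le r$. Any nonzero vector in $\ker\Pi$ is the difference of two distinct members of $X$, and these have the same samples. ∎

## V. Discussion

The trace comparison uses only linearity, square summability, and the invariance of the sampler's law under a time shift. So the obstruction in Theorem 3 is not specific to Gabor multipliers. Some such invariance is needed for a sampling rate to be meaningful, since otherwise any countable separating family of functionals could be spread out as thinly as desired.

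Two familiar kinds of linear samplers cannot replace $\mathbf G$ in Theorem 1, whatever their rate.

* *Finite memory.* Suppose each sample depends only on the signal within a fixed distance of $t_j$. Then finitely many samples see the interval $[0,1]$, so some nonzero finite sum of Dirac measures in $[0,1]$ is annihilated. The class of finite Dirac sums has rate zero.
* *Periodicity.* Suppose a shift of the input by $T$ shifts the output by $M$ samples, as for time-invariant filters, filter banks, and periodic modulators. Then $T$-periodic inputs give $M$-periodic outputs, so some nonzero combination of $M+1$ harmonics is annihilated. The class of $T$-periodic trigonometric polynomials also has rate zero.

Like the theorem of [14], our results are uniqueness statements. A condition on the average rate alone cannot give a uniform lower $\ell^2$ bound: in the setting of Theorem 3, the finitely supported sequences have rate zero and are dense in a space on which the bounded sampling operator has a kernel. Stability under additional local assumptions, efficient reconstruction, and redundancies between one and two are not addressed here.
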